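\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,algo2e]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\alg}{\textsc{Sieve}}
\newcommand{\spl}{\textsc{Split}}
\newcommand{\soa}{\textsc{soa}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Node Prediction on Every Weighted Graph\\ in Close-to-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online node classification, a learner knows a weighted graph and must guess the binary labels of its nodes in an adversarial order. Scalable algorithms are known to be optimal up to a constant factor on unweighted trees, and up to logarithmic factors in more general settings. We give a randomized algorithm, \alg, that is optimal up to a constant factor on every weighted graph and for every value of the weighted cutsize. It does not need to know the cutsize, and its bound has no additive term. For any fixed $\varepsilon>0$, it predicts all nodes of a graph with $m$ edges and polynomially bounded weights in total time $O(m^{1+\varepsilon})$, and its number of mistakes is within a factor $O(\varepsilon^{-2})$ of the best guarantee achievable with unlimited computation. We also determine that guarantee, up to absolute constants, in terms of bond percolation on the graph.
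\end{abstract}

\section{Introduction}

Graph-based classification rests on the assumption that strongly linked nodes tend to share their label. In the online transductive model this is the only assumption. An adversary picks a labeling of small weighted cutsize and an order of the nodes, and the learner pays for each wrong guess. Two questions have guided the study of this model. How many mistakes are unavoidable on a given graph? Can that number be achieved by an algorithm fast enough for large graphs?

The sharpest answers concern trees. \textsc{TreeOpt}~\cite{CGV} is optimal up to a constant factor on each unweighted tree. The \textsc{Shazoo} algorithm of Vitale, Cesa-Bianchi, Gentile and Zappella~\cite{VCGZ}, which is our starting point, is optimal up to logarithmic factors on each weighted tree. A general graph can be replaced by a random spanning tree. This is very fast, and is optimal up to logarithmic factors when regularity is measured by the expected cutsize of that tree~\cite{CGVZ}. Other bounds for general graphs come from Laplacian kernels~\cite{HPW,H}, linear embeddings~\cite{HLP}, $p$-seminorms~\cite{HL} and online routing~\cite{FK}. The quadratic-time algorithm of Herbster, Pasteris and Ghosh~\cite{HPG} matches \textsc{TreeOpt} on trees and profits from extra connectivity on other graphs. None of these algorithms is known to be within a constant factor of the optimum on every graph. Fakcharoenphol and Kijsirikul~\cite{FK} named an optimal algorithm for general graphs as the ultimate goal.

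This paper answers both questions up to constant factors. Theorem~\ref{th:char} expresses the minimax number of mistakes through the following experiment: keep each edge at random, with a probability that grows with its weight, and count how many landmark nodes are needed to hold the graph together. Theorem~\ref{th:main} shows that \alg\ attains this number in close-to-linear total time. The guarantee covers the whole range of the optimum, from a constant to the number of nodes.

Percolation supplies an optimal family of experts, but only an exponentially small fraction of them is good when the cut is large. We therefore split the graph, as labels arrive, into regions of small boundary. Sampling experts is affordable inside a region, and a committee of trees carries the labels between regions. The constant-factor losses do not accumulate over the levels of this recursion.

On the percolation side, the closest results derive connectivity from transience~\cite{EST} or from isoperimetric inequalities~\cite{HST}. Here we derive it from a mistake bound. Our regions are well-linked sets, a standard tool in routing and vertex sparsification~\cite{Chu}; related fast decompositions appear in~\cite{ALLLS,Kor}. Our trees are packed by multiplicative weights~\cite{PST}, and prediction on them combines the hinge lines of~\cite{CGV,VCGZ} with the congestion argument of~\cite{FK}.

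\section{Preliminaries and basic notation}

Let $G=(V,E,w)$ be a connected undirected graph with $n\ge2$ nodes, $m$ edges and positive weights. For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one endpoint in $S$. The \textbf{weighted cutsize} $\cut(S)$ is the total weight of $\partial S$. We write $w(S,S')$ for the total weight between disjoint sets, and say that $S$ \textbf{avoids} $Q$ if $S\cap Q=\emptyset$. A labeling $y\in\{-1,+1\}^V$ is identified with its set of positive nodes.

The learner is given $G$. The nodes are then presented one at a time, each at most once. The learner predicts the label of each node and is then told the true one. A node together with its label is an \textbf{example}. Let $\cH_\Phi=\{S:\cut(S)\le\Phi\}$. We denote by $\Opt(G,\Phi)\ge1$ the smallest worst-case number of mistakes on $\cH_\Phi$ of a deterministic learner that knows $\Phi$ and has unlimited time.

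By~\cite{Lit}, $\Opt(G,\Phi)$ is the Littlestone dimension $\Ldim(\cH_\Phi)$: the largest depth of a complete binary tree of node queries all of whose branches are consistent with members of the class. For any class $\cH$, the Standard Optimal Algorithm (\soa) makes at most $\Ldim(\cH)$ mistakes on sequences consistent with $\cH$. Every randomized learner makes at least half as many in expectation on some such sequence~\cite{BPS}. Sauer's lemma gives $|\cH|\le(n+1)^{\Ldim(\cH)}$.

A \textbf{Gomory--Hu tree}~\cite{GH} is a weighted tree on $V$ with two properties. Each tree edge splits $V$ into two sides whose cutsize in $G$ is the weight of that edge. A lightest edge on the tree path between two nodes gives a minimum cut between them. Such a tree always exists, and for polynomially bounded integer weights it can be computed deterministically in time $m^{1+o(1)}$~\cite[Theorem~1.1]{AKL}.

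Logarithms are binary, and $L=\lceil\log 2n\rceil$. Hidden constants are absolute unless we say otherwise. ``With high probability'' means with failure probability at most $n^{-C}$, for a constant $C$ of our choice. Arithmetic operations and draws from standard distributions have unit cost.

A \textbf{committee} is a conservative version of Weighted Majority~\cite{LW}. It holds online predictors, called experts, with prior weights of sum at most one, and predicts by weighted vote. If it is right, it discards the example. If it is wrong, it halves the weights of the wrong experts and \textbf{forwards} the example to all experts. Experts change state only on forwarded examples.

\begin{lemma}\label{l:com}
Suppose a committee has made $T$ mistakes. Suppose some set of experts of total prior weight at least $q$ has made, on average under the prior, at most $T/4+K$ mistakes on the forwarded examples. Then $T\le7(K+\log(1/q))$.
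\end{lemma}
\begin{proof}
The total weight is at most $(3/4)^T$. By Jensen's inequality it is at least $q2^{-T/4-K}$. Finally, $\log(4/3)-1/4>1/7$.
\end{proof}

\section{A tight lower bound for weighted graphs}

In \textbf{percolation with intensity} $\beta$, each edge $e$ is independently \textbf{open} with probability $1-e^{-\beta w_e}$. A set $S$ is \textbf{closed} if no edge of $\partial S$ is open. A node $v$ is \textbf{$\Phi$-exposed} from $Q\subseteq V$ if there are $S,S'\in\cH_\Phi$ whose symmetric difference $S\triangle S'$ is closed, contains $v$ and avoids $Q$. Thus $v$ is $\infty$-exposed exactly when no open path joins it to $Q$. Define
\[
\kappa_\Phi(\beta)=\min\bigl\{|Q| : \text{every node is $\Phi$-exposed from $Q$ with probability at most $1/2$}\bigr\}.
\]
Raising the intensity only makes exposure less likely. Moreover, percolation with intensity $k\beta$ is the union of $k$ independent copies with intensity $\beta$. Hence a set $Q$ as above has exposure probabilities at most $2^{-k}$ at intensity $k\beta$.

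\begin{theorem}\label{th:char}
There is a constant $c\ge1$ such that, for every weighted graph $G$ and every $\Phi>0$, the number $d=\Opt(G,\Phi)$ satisfies $\kappa_\Phi(cd/\Phi)\le d$. Conversely, $d=O(\beta\Phi+\kappa_\Phi(\beta))$ for all $\beta\ge0$. Hence
\[
\Opt(G,\Phi)=\Theta\Bigl(\inf_{\beta\ge0}\bigl\{\beta\Phi+\kappa_\Phi(\beta)\bigr\}\Bigr).
\]
\end{theorem}

The formula has the shape of Herbster's upper bound~\cite{H}, which trades the cutsize against a covering number in the resistance metric. Covering by percolation makes this tradeoff tight. For example, take unit weights and $1\le\Phi\le n/2$. On a line, $\kappa_\Phi(\beta)$ is of order $1+ne^{-\beta}$, which gives $\Theta(\Phi\log(n/\Phi))$. On a star or a square grid, one landmark suffices at a constant intensity, which gives $O(\Phi)$.

Lemma~\ref{l:inf} in the appendix shows that $\kappa_\Phi$ can be replaced by the simpler $\kappa_\infty$ whenever $\Opt(G,\Phi)\ge\log n$. Some such condition is needed. On a line with all weights $2\Phi$ the optimum is $1$, whereas the formula with $\kappa_\infty$ has order $\log n$.

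\section{The Sieve algorithm}\label{s:alg}

\alg\ is a committee with two kinds of experts. It has one integer parameter $\lambda\in[2,L]$, which trades time for mistakes. We set $\rho=L/\lambda$ and $\Lambda=C_0L$, where $C_0$ is a large integer constant.

The first kind is the \textbf{connectivity expert} of a set $\omega$ of open edges. The \textbf{connectivity} of two nodes is the smallest cutsize of a closed set separating them, or $\infty$ if there is no such set. On node $v$, the expert copies the label of an earlier example whose connectivity to $v$ is largest.

The second kind runs a recursive procedure, \spl, which needs some definitions. A weighted graph $H$ is \textbf{solid} if every nonempty proper subset of its nodes has cutsize at least $1$. Connected graphs with positive integer weights are solid. Write $\overline U=V(H)\setminus U$. A set $U$ is \textbf{linked} if
\[
\min\bigl\{w(S,\overline U),\,w(U\setminus S,\overline U)\bigr\}\le2\,w(S,U\setminus S)\qquad\text{for all }S\subseteq U.
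\]
Given a nonempty set $R$ of \textbf{roots}, a set is \textbf{$b$-thin} if it avoids $R$ and has cutsize at most $b$. An \textbf{$R$-decomposition} is a partition of $V(H)\setminus R$ into linked \textbf{pieces} such that:
\begin{itemize}
\item every piece is a singleton or has cutsize at most $2\lambda$;
\item for each integer $1\le b\le\lambda$, every $b$-thin set meets at most $(2b)^a$ pieces.
\end{itemize}
Here $a$ is the constant of Lemma~\ref{l:dec}, which constructs such partitions. We pick one node in each piece and call it the \textbf{mark} of the piece. The second property makes the labels of the marks easy to learn. Lemma~\ref{l:coarse} builds a committee of forests, the \textbf{coarse predictor}, that makes $O(\rho)$ mistakes on the marks per unit of cutsize.

The \textbf{tour} of a connected graph lists its nodes in depth-first preorder of a spanning tree. Each tree edge lies on at most two of the tree paths between consecutive nodes. So, for integer weights,
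\begin{equation}\label{e:tour}
\text{a set of cutsize at most $b$ separates at most $2b$ consecutive pairs of the tour,}
\end{equation}
and it consists of at most $b+1$ intervals of the tour.

\spl\ maintains a nested family of node sets of $H$, called \textbf{regions}. For a region $U$, let $H_U$ be $H$ with $\overline U$ merged into one \textbf{outer node} (if $\overline U\neq\emptyset$). Let $\vol(U)$ be the sum of the unweighted degrees in $H$ of the nodes of $U$. By one scan of the tour of $H_U$ we choose at most $6\lambda$ \textbf{balancing nodes}, so that every interval within $U$ that avoids them has volume at most $\vol(U)/(6\lambda)$. The pseudocode is given in Algorithm~\ref{a:split}.

\begin{algorithm2e}[h]
Initially $V(H)$ is the only region.\\
\textbf{To predict node $v$}, let $U$ be the smallest region containing $v$.\\
\quad If $U$ has been split, or no example has been received yet, predict $-1$.\\
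\quad Else, if $U$ has no recorded example, ask its parent's coarse predictor about the mark of $U$.\\
\quad Else, ask the local predictor of $U$ about $v$.\\
\textbf{On receiving $(v,y_v)$}, if $U$ has not been split:\\
\quad Record the example in $U$ and give it to the local predictor of $U$.\\
\quad If it is the first one, give $y_v$ to the parent's coarse predictor (if any) as the label of the mark.\\
\quad If it is the $\Lambda$-th one, \textbf{split} $U$:\\
\qquad let $R$ consist of the recorded nodes, the balancing nodes and the outer node;\\
\qquad compute an $R$-decomposition of $H_U$, whose pieces become the child regions of $U$;\\
\qquad build the coarse predictor of $U$, telling it the labels of the recorded nodes.
\caption{\spl\ on a solid graph $H$}\label{a:split}
\end{algorithm2e}

It remains to define the \textbf{local predictor} of $U$, which we do for integer weights. A \textbf{thinning} opens each edge $e$ independently with probability $1-2^{-w_e}$, and its \textbf{clusters} are the connected components of the open edges. When $U$ is created we draw $N_0$ fresh thinnings of $H_U$. Each defines an expert that copies the label of an earlier example in the same cluster, if there is one. The local predictor repeats the first label it receives until that label is contradicted. From then on it follows the committee of these experts, with uniform prior.

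Finally, \alg\ must try several intensities. Round the weights of a Gomory--Hu tree of $G$ up to powers of two, and let $\gamma_1<\gamma_2<\cdots$ be the distinct results. For each $i$ and each integer $0\le j\le\log(28c(n+L))$, put
\[
\beta_{ij}=2^j/\gamma_i,\qquad \pi_{ij}=\frac1{12\,i^2(j+1)^2}.
\]
\alg\ is the committee of the following experts.
\begin{enumerate}
\item The connectivity expert of $\omega=\emptyset$, with prior $1/2$.
\item For each $(i,j)$, the connectivity experts of $N_1$ independent percolations with intensity $\beta_{ij}$, each with prior $\pi_{ij}/N_1$.
\item For each $(i,j)$, $N_2$ independent \textbf{splitting experts}, each with prior $\pi_{ij}/N_2$. Such an expert draws a graph $G'$ on $V$ with independent weights $w'_e\sim\mathrm{Poisson}(2\beta_{ij}w_e)$, deletes the edges of weight zero, and runs \spl\ on each component.
\end{enumerate}
We take $N_0=C2^{200\lambda}L^4$, $N_1=\lceil Ce^{14c\lambda}L^2\rceil$ and $N_2=CL$, for a large integer constant $C$.

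\begin{remark}
Let $d$ be the optimal number of mistakes. A fraction $2^{-O(d)}$ of the connectivity experts is good, so these experts suffice when $d\le\lambda$. The splitting experts take over when $d>\lambda$. By Lemma~\ref{l:com} they may err on a small constant fraction of the examples they receive, and this allowance pays for splitting regions.
\end{remark}

\section{Mistake bound analysis and implementation}\label{s:impl}

\begin{theorem}\label{th:main}
Let $G$ be any weighted graph, and let an adversary, possibly adaptive, choose the labeling $y$ and the order of the nodes. With probability at least $1-1/n$, \alg\ makes
\[
O(\rho^2)\cdot\Opt\bigl(G,\cut(y)\bigr)
\]
mistakes. Its total running time is polynomial in $n$, and is $m^{1+o(1)}2^{O(\lambda)}$ if the weights are polynomially bounded integers.
\end{theorem}

Since there are at most $n$ mistakes in any case, the bound also holds in expectation. For fixed $\varepsilon\in(0,1]$, take $\lambda$ to be a small multiple of $\varepsilon L$, and at least $2$. This gives ratio $O(\varepsilon^{-2})$ in time $O(m^{1+\varepsilon})$, where the constant in the time bound depends on $\varepsilon$. Letting $\rho$ grow slowly gives time $m^{1+o(1)}$, with a ratio that tends to infinity as slowly as we wish. The constants are large. The result is a theoretical one, and we report no experiments.

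The mistake bound is proved in the appendix. Here we account for the running time, starting with polynomially bounded integer weights. There are then $O(L^2)$ pairs $(i,j)$.

\textbf{1. Connectivity experts.} Contract the open edges and compute a Gomory--Hu tree. Start with one list for each tree node. Process the tree edges by decreasing weight, each time concatenating two lists and writing the weight in the gap between them. In the final list, the connectivity of two nodes is the smallest value written between them. So a best earlier example is the nearest one to the left or to the right. It is found in time $O(\log n)$ with a search tree and range-minimum queries.

\textbf{2. Splitting regions.} By~\eqref{e:tour}, a non-singleton child of $U$ consists of at most $2\lambda+1\le3\lambda$ intervals, all avoiding the balancing nodes. Its volume is therefore at most $\vol(U)/2$. So the regions form $O(L)$ levels, each of total volume at most $2m$. By Lemmas~\ref{l:dec} and~\ref{l:coarse}, creating and splitting $U$ takes time $\vol(U)^{1+o(1)}2^{O(\lambda)}L^{O(1)}$.

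\textbf{3. Predictions.} Each node keeps a pointer to its smallest region. A call to a local or coarse predictor takes time $2^{O(\lambda)}L^{O(1)}$.

Summing over the experts gives $m^{1+o(1)}2^{O(\lambda)}$. An expert whose randomized construction overruns its time bound is stopped; this is part of the failure probability. For arbitrary weights there are $O(nL)$ pairs $(i,j)$, and the classical construction of Gomory--Hu trees gives polynomial time.

\appendix

\section*{Proof of Theorem~\ref{th:char}}

We first find a small set $Q$ outside which mistakes are at most proportional to cutsize. We then turn this mistake bound into a percolation estimate, and finally prove the converse. Multiplying $\Phi$ and all weights by a constant, and dividing $\beta$ by it, changes neither $\Opt$ nor $\kappa_\Phi(\beta)$. Let $\cH^Q_\phi$ be the class of members of $\cH_\phi$ that avoid $Q$.

\begin{lemma}\label{l:net}
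Let $d=\Opt(G,\Phi)$ and suppose $\Phi\ge2d$. There is a set $Q$ with $|Q|\le d$ such that $\Ldim(\cH^Q_\phi)\le\phi$ for all $\phi\in[0,\Phi/2]$. In particular, every nonempty set avoiding $Q$ has cutsize at least $1$, and $Q\ne\emptyset$.
\end{lemma}
\begin{proof}
Suppose there is no such set. We build an adversary that forces a mistake at every step. It maintains the set $Q$ of presented nodes and a consistent labeling $S$ with $\cut(S)\le|Q|$. Both are initially empty.

While $|Q|\le d$, it picks $\phi\le\Phi/2$ with $k=\Ldim(\cH^Q_\phi)>\phi$. It descends a query tree of depth $k$ for this class, with the labels flipped on $S$, and contradicts every prediction. The $k$ nodes are new, because the class is constant on $Q$. All answers so far are consistent with $S\triangle S'$ for some $S'\in\cH^Q_\phi$. As $\cut(S\triangle S')\le|Q|+\phi\le\min\{|Q|+k,\Phi\}$, the invariant is kept. Eventually more than $d$ mistakes are forced within $\cH_\Phi$, a contradiction. The last claim is the case $\phi<1$.
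\end{proof}

\begin{lemma}\label{l:perc}
Suppose every nonempty set avoiding $Q$ has cutsize at least $1$, and let $\cS$ be a family of sets avoiding $Q$. Suppose a deterministic learner makes at most $K\cut(Z)$ mistakes on every sequence in $V\setminus Q$ that is consistent both with a member of $\cS$ and with a nonempty set $Z$ avoiding $Q$. Then, at intensity $\beta=6(K+1)$, each node lies in a closed member of $\cS$ with probability at most $1/2$.
\end{lemma}
\begin{proof}
Fix $v\notin Q$. Give each edge $e$ an interval of length $\beta w_e$ carrying an independent Poisson process of rate one. The edge is open if its interval contains a point.

Each bit string defines an exploration. First present $(v,+1)$ to the learner, then proceed in stages. In each stage, let $h$ consist of the nodes presented with label $+1$ and of the unpresented nodes outside $Q$ on which the learner would now predict $+1$. Scan the unscanned parts of the intervals of $\partial h$, in a fixed order, until a point is found. If there is none, the exploration \emph{halts}. Otherwise the point lies on an edge $uu'$ with $u\in h$ and $u'\notin h$. According to the next bit, present $(u,-1)$ or $(u',+1)$. If the chosen node is in $Q$ or was presented before, abandon the exploration. Otherwise the learner makes a mistake.

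Suppose $v$ lies in a closed set $S\in\cS$. Every edge found is open, so its endpoints are on the same side of $S$. Hence exactly one of the two examples agrees with $S$; always choose that one. Its node is new and outside $Q$, because $h$ and $S$ agree on $Q$ and on the presented nodes. So for some $k\ge0$ and some string of $k$ bits, the exploration halts in stage $k+1$ with a sequence consistent with $S$.

This sequence is also consistent with the final $h$, which contains $v$ and avoids $Q$. Thus $k+1\le(K+1)\cut(h)$. All intervals of $\partial h$ have been scanned completely, so the total scanned length $\tau$ is at least $\beta\cut(h)\ge6(k+1)$.

For a fixed string, the length scanned in each stage is dominated, given the past, by an exponential variable of mean one. Over $k+1$ stages we get $\E e^{\tau/2}\le2^{k+1}$. By Markov's inequality and a union bound, the probability in the statement is at most $\sum_{k\ge0}2^k(2e^{-3})^{k+1}<1/2$.
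\end{proof}

\begin{lemma}\label{l:conn}
Let $y\in\cH_\Phi$, $Q\subseteq V$ and $\omega\subseteq E$. Let $Y$ be the set of endpoints of the edges in $\omega\cap\partial y$, and let $B$ be the set of nodes that are $\Phi$-exposed from $Q$ under $\omega$. On any sequence with node set $A$ labeled by $y$, the connectivity expert of $\omega^-=\omega\setminus\partial y$ makes at most $2(|Q|+|Y|+|A\cap B|)$ mistakes.
\end{lemma}
\begin{proof}
Call two nodes equivalent if their connectivity under $\omega^-$ exceeds $\Phi$. Since $y$ is closed under $\omega^-$, equivalent nodes have the same label. So the expert errs at most once in each class that meets $A$.

Take a Gomory--Hu tree of $G$ with $\omega^-$ contracted, and contract its edges of weight above $\Phi$. The nodes of the result are the classes. Contract further edges until every tree node contains exactly one class meeting $A$. Each side of each remaining edge belongs to $\cH_\Phi$ and is closed under $\omega^-$.

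At least half of the tree nodes have degree at most two. Each of these, viewed as a subset of $V$, is the symmetric difference of two members of $\cH_\Phi$ (possibly $\emptyset$ or $V$) and is closed under $\omega^-$. If it avoids $Y$, it is also closed under $\omega$. If it avoids $Q$ as well, it contains a node of $A\cap B$. So there are at most $|Q|+|Y|+|A\cap B|$ such tree nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:char}]
Rescale so that $\Phi=2d$, and take $Q$ from Lemma~\ref{l:net}. Let $\cS$ consist of the sets $S\triangle S'$ that avoid $Q$, with $S,S'\in\cH_\Phi$.

We claim that $\Ldim(\cS)<10d$. For a horizon $t\ge d$, there are at most $(et/d)^d$ predictors that never look at the labels, one of which is perfect on any given sequence consistent with $\cH_\Phi$. Each of them runs \soa, flips its output in a fixed set of at most $d$ rounds, and feeds its own outputs back as labels~\cite{BPS}. In a query tree of depth $t$ for $\cS$, each branch is predicted perfectly by the exclusive-or of two such predictors, and each pair serves only one branch. So $2^t\le(et/d)^{2d}$, which fails for $t=10d$.

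Form a committee from \soa\ for $\cS$, with prior $1/2$, and \soa\ for $\cH^Q_b$, with prior $2^{-b-1}$, for $b=1,\dots,d$. Consider a sequence as in Lemma~\ref{l:perc}. If $\cut(Z)\le d$, Lemma~\ref{l:com} with $b=\lceil\cut(Z)\rceil$ bounds the mistakes by $7(2b+1)\le35\cut(Z)$. Otherwise it bounds them by $7(10d+1)\le77\cut(Z)$. Lemma~\ref{l:perc} now gives $\kappa_\Phi(\beta)\le d$ for $\beta=468=936\,d/\Phi$.

For the converse, let $Q$ attain $\kappa_\Phi(\beta)$. Form the committee of all connectivity experts, using as prior the law of a percolation $\omega$ with intensity $3\beta$. Let $y\in\cH_\Phi$. The experts for which $y$ is closed have weight at least $e^{-3\beta\Phi}$, and their conditional law is that of $\omega\setminus\partial y$. In Lemma~\ref{l:conn} we have $\E|Y|\le6\beta\Phi$, and each node lies in $B$ with probability at most $1/8$. So on any $T$ examples these experts make on average at most $2|Q|+12\beta\Phi+T/4$ mistakes. Lemma~\ref{l:com} completes the proof.
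\end{proof}

\section*{Proof of Theorem~\ref{th:main}}

We construct the decomposition and the coarse predictor, and then analyze \spl. That analysis is used twice. With real weights and inefficient local predictors, it bounds $\kappa_\infty$. With integer weights and the local predictors of Section~\ref{s:alg}, it turns this bound into a guarantee for the splitting experts. Throughout, $H$ is a solid graph with $n_H\le n$ nodes and $m_H$ edges, and cutsizes are measured in the graph under discussion.

\subsection*{The decomposition}

Part (i) of the next lemma is the standard well-linked decomposition; see~\cite{Chu}.

\begin{lemma}\label{l:link}
\begin{itemize}
\item[(i)] A proper subset of $V(H)$ of cutsize $b$ can be partitioned into at most $b^3$ linked sets, each of cutsize at most $b$.
\item[(ii)] If $U$ is linked and $\emptyset\ne S\subsetneq U$, then $S$ or $U\setminus S$ has cutsize at most $3w(S,U\setminus S)$. In particular $w(S,U\setminus S)\ge1/3$.
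\item[(iii)] Let $V(H)\setminus R$ be partitioned into linked pieces. For $Z$ avoiding $R$, let $\widetilde Z$ be the union of the pieces $U$ with $w(Z\cap U,\overline U)>\cut(U)/2$. Then $\cut(\widetilde Z)\le2\cut(Z)$, the set $\widetilde Z$ contains all pieces inside $Z$, and disjoint sets $Z$ give disjoint sets $\widetilde Z$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Repeatedly split a set that is not linked along a violating $S$. Suppose the set has cutsize $x$, and the two sides carry fractions $t\le1/2$ and $1-t$ of its boundary weight. Their cutsizes are at most $3tx/2$ and $(1-t/2)x$. By convexity, $(3t/2)^3+(1-t/2)^3\le1$ on $[0,1/2]$. So the sum of the cubes of the cutsizes never increases, and each cube is at least $1$.

(ii) follows from the definition and from solidity.

(iii) Pass from $Z$ to $\widetilde Z$ one piece at a time. In a piece $U$, put $x=w(U\cap Z,U\setminus Z)$. The part that changes side carries at most half of $\cut(U)$, hence at most $2x$. The internal edges of weight $x$ stop being cut. So the cutsize grows by at most $x$, and these values $x$ sum to at most $\cut(Z)$. The other claims are immediate.
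\end{proof}

For integer weights, (i) takes time $2^{O(b)}$ times the volume of the set. To test linkedness, try every bipartition of the at most $b$ nodes incident to the boundary, and run at most $b$ flow augmentations inside the set.

\begin{lemma}\label{l:cover}
Let $H$ have integer weights, let $R\neq\emptyset$, and let $1\le b\le\lambda$ be an integer. With high probability, in time $m_H^{1+o(1)}L^{O(1)}$, one can find disjoint $b$-thin sets such that every $b$-thin set is covered by $O(b^2)$ of them.
\end{lemma}
\begin{proof}
Write thin for $b$-thin. An interval $I$ of the tour is \emph{coverable} if it lies in a thin set. In that case, let $S_I$ be the inclusion-minimal set of least cutsize that contains $I$ and avoids $R$. It is unique by submodularity, and each of its connected components meets $I$.

Partition the tour into intervals, called \emph{atoms}, such that each atom is coverable or a singleton, and no union of two consecutive atoms is coverable. An interval within a thin set then meets at most three atoms. By~\eqref{e:tour}, a thin set meets at most $6b$ atoms, and all of these are coverable. So the sets $S_I$ of the coverable atoms cover every thin set.

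\emph{Overlaps.} We use the inequality
\begin{equation}\label{e:posi}
\cut(S\setminus S')+\cut(S'\setminus S)\le\cut(S)+\cut(S').
\end{equation}
If $S_I$ meets $S_{I'}$, then $S_I$ meets $I'$ or $S_{I'}$ meets $I$. Otherwise~\eqref{e:posi} would show that $S_I\setminus S_{I'}$ is a smaller minimum cut for $I$. Hence, if a node lies in $k$ of these sets, then $\binom k2\le6bk$ and $k\le12b+1$.

If a thin set $Z$ meets $S_I$ but not $I$, then a component of $S_I$ contains an edge of $\partial Z$. So $Z$ meets at most $6b+b(12b+1)$ of the sets. Now go through the intersecting pairs. By~\eqref{e:posi}, the intersection can be removed from one of the two sets without raising its cutsize. Sets only shrink and their union is unchanged, so we obtain the required family. This step takes time $O(b^3m_H)$.

\emph{Computing the sets $S_I$.} We can treat any family of disjoint root-free intervals at once. Cap the weights at $b+1$, merge $R$ into one node, and join every other node to it by an extra edge of weight $1/(2n_H)$. For a coverable $I$, the set $S_I$ is now the unique minimum cut between $I$ and $R$. Contract each interval independently with probability $1/(4b)$, scale the weights to integers, and compute a Gomory--Hu tree. (If $n_H<L$, use the classical algorithm.)

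By~\eqref{e:tour}, $S_I$ splits at most $2b$ intervals. So with probability at least $1/(8b)$, the interval $I$ is contracted and none of these is. The tree then displays $S_I$. Keeping the best of $O(bL)$ trials for each interval decides which intervals are coverable and identifies their sets. We list these sets only for the final atoms, whose sets have total size $O(bn_H)$.

\emph{Computing the atoms.} Start from singletons, with all gaps between them untested. In each round take every other untested gap. The unions of the two current atoms around these gaps are pairwise disjoint. Test them, and merge those that are coverable. Atoms only grow, so a failed test stays failed. After $O(L)$ rounds every gap has been tested.
\end{proof}

\begin{lemma}\label{l:dec}
There is an integer constant $a$ such that an $R$-decomposition exists for every solid $H$ and nonempty $R$. For integer weights, one can be found with high probability in time $m_H^{1+o(1)}2^{O(\lambda)}L^{O(1)}$.
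\end{lemma}
\begin{proof}
Consider the partitions into linked pieces that are singletons or have cutsize at most $2\lambda$, and take one with the fewest pieces. Let $Z$ be $b$-thin. By Lemma~\ref{l:link}(ii), $Z$ splits at most $3b$ pieces. Also $\widetilde Z$ has at most $8b^3$ pieces, since otherwise (i) and (iii) would give a smaller partition. So $Z$ meets at most $3b+8b^3$ pieces, which proves existence.

The algorithm starts from singletons. It performs one step for $b=\lambda$, and then repeatedly replaces $b$ by $\lceil\sqrt b\rceil$, ending with the step for $b=2$. A step computes the family of Lemma~\ref{l:cover}. For each of its sets $P$, it replaces the pieces in $\widetilde P$ by at most $8b^3$ linked pieces of cutsize at most $2b$. The sets $\widetilde P$ are disjoint, so this is well defined and takes the stated time.

Each old piece is covered by at most $8b^3$ new ones. Each $P$ is covered by $\widetilde P$ and at most $b$ old pieces that it splits. So after the step every $b$-thin set meets $O(b^6)$ pieces. A later step with parameter $b'$ multiplies this number by at most $8b'^3\le b'^6$. Since $\lceil\sqrt x\rceil\le x^{0.7}$ for integers $x\ge3$, the product of these factors is $b^{O(1)}$. Finally, for every integer $1\le x\le\lambda$ some step has $x\le b\le\max\{2,x^2\}$. This gives the claim for a large enough $a$.
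\end{proof}

\subsection*{The coarse predictor}

\begin{lemma}\label{l:forest}
Let $\cF$ be a rooted forest with edge lengths $p_f>0$, in which every node is within distance $3$ of its root. Suppose all nodes are labeled, only non-root leaves are presented, and we are given guesses for the root labels, of which $r$ are wrong. There is a predictor that makes at most
\[
r+3\sum_{f}\bigl(1+\log(3/p_f)\bigr)
\]
mistakes, where $f$ ranges over the edges whose endpoints have different labels. After linear preprocessing, it takes logarithmic time per example.
\end{lemma}
\begin{proof}
The roots, and the paths from the roots to earlier examples, form the \emph{visited} subforest. Some visited nodes are \emph{hinge nodes}, and each of these stores a label. Initially the hinge nodes are the roots, storing the guesses.

On leaf $v$, let $z$ be its lowest visited ancestor. If $z$ is a hinge node, put $z'=z$. Otherwise $z$ lies on a \emph{hinge line}, a visited path between two consecutive hinge nodes, and we let $z'$ be the nearer end of this line. Predict the label stored at $z'$. On receiving $y_v$, make $v$ and $z$ hinge nodes, and store $y_v$ at $v$, $z$ and $z'$. In this way all leaves and branching points of the visited subforest are hinge nodes.

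Call the example \emph{dirty} if its path through $z$ to $z'$ contains an edge with differently labeled endpoints. A mistake on an example that is not dirty reads a wrong stored label, which is then overwritten. Wrong stored labels come from the $r$ guesses or from dirty examples, at most two from each. So the number of mistakes is at most $r$ plus three times the number of dirty examples.

After an edge $f$ is first used, it lies on a hinge line of length at most $3$. Each later use at least halves the length of the hinge line containing $f$. So $f$ is used at most $1+\log(3/p_f)$ times, which gives the bound.

For the implementation, keep the hinge nodes of each tree in preorder, each with a pointer to the hinge node above it. Then $z$ is the deeper of the lowest common ancestors of $v$ with its two neighbors in this order. The lower end of the hinge line of $z$ is the first hinge node after $z$.
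\end{proof}

Now fix an $R$-decomposition, and let $X$ be its set of marks. Given edge lengths $\mu_e>0$, put $W=\sum_ew_e\mu_e$. Merge $R$ into one node and consider the shortest-path metric. For $X'\subseteq X$, let $M(X')$ be the length of a minimum spanning tree of $X'\cup\{R\}$ in this metric. The next proof is a moat-growing argument in the style of~\cite{GW}.

\begin{lemma}\label{l:steiner}
Every $X'\subseteq X$ has $M(X')\le4W$. If $X'$ is random and contains each mark with probability $p$, then $\E M(X')\le\bigl(4/b+16p(2b)^a\bigr)W$ for all integers $1\le b\le\lambda$.
\end{lemma}
\begin{proof}
Call the points of $X'\cup\{R\}$ terminals. For $t\ge0$, join terminals at distance at most $2t$, and let $k(t)$ be the number of resulting components that do not contain $R$. By Kruskal's algorithm, $M(X')=2\int_0^\infty k(t)\,dt$. The $t$-neighborhoods of these components are disjoint and avoid $R$.

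Let $\delta(u)$ be the distance from $u$ to the nearest terminal. An edge $e$ can leave one of the neighborhoods at its endpoint $u$ only while $\delta(u)\le t<\delta(u)+\mu_e$. So the total cutsize of the neighborhoods has integral at most $2W$. Each has cutsize at least $1$, which gives $M(X')\le4W$.

Put $s=(2b)^a$. Let $\rad(x)$ be the least radius at which the closed ball around $x$ contains $R$ or more than $s$ marks. A neighborhood of cutsize at most $b$ contains at most $s$ marks, so its terminals have $\rad(x)>t$. Counting these neighborhoods separately from the others gives
\[
M(X')\le4W/b+2\sum_{x\in X'}\rad(x).
\]
There is a cyclic order of $X\cup\{R\}$ of length at most $2M(X)\le8W$. The radius $\rad(x)$ is at most the length of the $s$ steps that follow $x$, stopping early at $R$. Hence $\sum_{x\in X}\rad(x)\le8sW$. Taking expectations completes the proof.
\end{proof}

\begin{lemma}\label{l:coarse}
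Given guesses for the labels of $R$, there is a predictor for the marks with the following guarantee. Let $y$ be any labeling of $H$. If $r$ guesses and $k$ of the presented labels disagree with $y$, the predictor makes $O(\rho\cut(y)+k+r)$ mistakes. For integer weights, it can be built with high probability in time $m_HL^{O(1)}$, and it takes time $L^{O(1)}$ per example.
\end{lemma}
\begin{proof}
\emph{One forest.} Fix lengths $\mu$. Let $J$ be the least integer with $2^J\ge\lambda(2\lambda)^a$, and let $X_0=X$. For $j=0,\dots,J$, compute a forest $F_j$ in $H$ of length at most $M(X_j)$ that connects $X_j$ to $R$ and has one root in each tree. Mehlhorn's algorithm~\cite{Meh}, run with $R$ merged, does this in time $O(m_H\log n)$. In each tree, list the root and then the members of $X_j$ in preorder. If $j<J$, form $X_{j+1}$ by keeping every other mark of each list, with random parity. Each mark thus lies in $X_j$ with probability $2^{-j}$.

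Define a forest $\cF$ whose nodes are the roots and the pairs $(x,j)$ with $x\in X_j$. Let $x'$ be the predecessor of $x$ in its list at level $j$. If $x'$ is a root, a pair $(x',\cdot)$ stands for that root.
\begin{itemize}
\item For $j<J$, the parent of $(x,j)$ is $(x,j+1)$ if $x\in X_{j+1}$, and $(x',j+1)$ otherwise. This edge has length $2^{-j}$.
\item The parent of $(x,J)$ is $(x',J)$. This edge has length $1/n$.
\end{itemize}
Every node is within distance $3$ of its root. We predict mark $x$ by applying Lemma~\ref{l:forest} to the leaf $(x,0)$.

For the analysis, label the nodes of $\cF$ according to $y$, except that presented leaves carry their presented labels. The $k$ exceptions cost $O(k)$ mistakes. Any other edge at level $j$ with differently labeled endpoints corresponds to a path of $F_j$ that joins consecutive entries of a list and crosses $\partial y$. Each edge of $F_j$ lies on at most two such paths. So the number of mistakes is $O\bigl(k+r+\sum_{e\in\partial y}\ell(e)\bigr)$, where
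\[
\ell(e)=\sum_{j<J}(j+1)\mathbf 1\{e\in F_j\}+L\,\mathbf 1\{e\in F_J\}\ \le\ J^2+L=O(L).
\]
Apply Lemma~\ref{l:steiner} to $X_j$ with the largest $b\le\lambda$ such that $b(2b)^a\le2^j$, or use the bound $4W$ if there is none. This gives $\E M(X_j)=O(2^{-j/(a+1)}W)$ for $j<J$, and $\E M(X_J)\le20W/\lambda$. Hence
\begin{equation}\label{e:load}
\sum_e\mu_e\ell(e)=O(\rho W)
\end{equation}
holds in expectation. So some outcome satisfies~\eqref{e:load}, and the best of $O(L)$ trials does so with high probability.

\emph{A committee of forests.} Let $\eta=\min\{1,\min_ew_e\}/(J^2+L)$. Build $N=\lceil L/\eta\rceil$ forests satisfying~\eqref{e:load}, with loads $\ell_1,\dots,\ell_N$. For the $t$-th forest use the lengths
\[
\mu_e=w_e^{-1}\exp\Bigl(\eta\sum_{t'<t}\ell_{t'}(e)/w_e\Bigr).
\]
Initially $W=m_H$. By~\eqref{e:load} and the bound $e^x\le1+2x$ on $[0,1]$, each forest multiplies $W$ by at most $1+O(\eta\rho)$. So every edge satisfies $\eta\sum_t\ell_t(e)/w_e\le\ln m_H+O(\eta\rho N)$, and its average load is $O(\rho w_e)$. On any sequence, the forests therefore make $O(\rho\cut(y)+k+r)$ mistakes on average. The coarse predictor is their committee with uniform prior, and Lemma~\ref{l:com} applies. For integer weights, $N=O(L^2)$.
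\end{proof}

\subsection*{The analysis of \spl}

A local predictor of $U$ has \textbf{overhead} $\nu_U\ge0$ on a given run if two conditions hold. First, it makes no mistake if all labels recorded in $U$ agree. Second, it makes at most $36\cut(S)+\nu_U$ mistakes whenever a nonempty set $S\subsetneq U$ with $\cut(S)\le200\lambda$ separates the positive recorded nodes from the negative ones. Recall that it is not asked about the first recorded node.

\begin{lemma}\label{l:split}
Let $C_0$ be large enough, and run \spl\ with any local predictors. If these have overheads $\nu_U$, then on $T$ examples labeled by $y$ the number of mistakes is at most
\[
1+T/16+O(\rho\cut(y))+\sum_U\nu_U.
\]
\end{lemma}
\begin{proof}
Let $D$ be the number of regions that are split. Each example is recorded in at most one region, so $\Lambda D\le T$. Cutsizes and linkedness of subsets of $U$ are the same in $H_U$ as in $H$. Hence all regions are linked, and all split regions have cutsize at most $2\lambda$.

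For a region $U$, let $y_U$ be the restriction of $y$ to $U$, changed to $-1$ on every child that is eventually split. Recorded nodes lie in no child, so $y_U$ agrees with the examples recorded in $U$. Let $\phi_U$ be the weight of the edges inside $U$ that $y_U$ cuts. Then
\begin{equation}\label{e:sum}
\sum_U\phi_U\le2\cut(y)+2\lambda D.
\end{equation}
Indeed, the unsplit regions are disjoint and contribute at most $\cut(y)$. For a split $U$, a counted edge either leaves a split child, or is cut by $y$ and lies in $U$ minus its split children. These last sets are disjoint for different split regions.

\emph{Coarse and default predictions.} For a split $U$, extend $y_U$ arbitrarily to the outer node. Its cutsize in $H_U$ is at most $\phi_U+2\lambda$. At most $6\lambda+1$ root guesses are wrong. The label given for the mark of a child can disagree with $y_U$ only if that child is split or $y$ is not constant on it. By Lemma~\ref{l:link}(ii), at most $3\phi_U$ unsplit children are of the second type. By Lemma~\ref{l:coarse} and~\eqref{e:sum}, all coarse predictors together make $O(\rho\cut(y)+LD)$ mistakes, with a constant independent of $C_0$. There are at most $1+6\lambda D$ default predictions, since after the first they occur only at balancing nodes.

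\emph{Local predictions.} There is no local mistake in $U$ if $y_U$ is constant. Otherwise, by Lemma~\ref{l:link}(ii), one label class $S$ of $y_U$ has $\cut(S)\le3\phi_U$. If $\cut(S)>200\lambda$, we bound the local mistakes by $\Lambda\le\Lambda\cut(S)/(200\lambda)$. In all cases they number at most $3\phi_U\bigl(36+\Lambda/(200\lambda)\bigr)+\nu_U$. By~\eqref{e:sum}, their total is at most
\[
O(\rho\cut(y))+216\lambda D+0.03\Lambda D+\sum_U\nu_U.
\]
All terms proportional to $D$ add up to at most $(0.03+O(1/C_0))T\le T/16$.
\end{proof}

\begin{lemma}\label{l:inf}
If the constant $c$ is large enough, then $\kappa_\infty\bigl(c(d+L)/\Phi\bigr)\le d$ for all $G$ and $\Phi>0$, where $d=\Opt(G,\Phi)$.
\end{lemma}
\begin{proof}
Rescale so that $\Phi=2(d+200L)$, and take $Q$ from Lemma~\ref{l:net}. Merging $Q$ into one node gives a solid graph $H$. Run \spl\ on $H$ with $\lambda=L$, choosing the decompositions and forests deterministically.

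We use different local predictors. Each repeats its first label until that label is contradicted. It then follows a committee containing, for $b=1,\dots,200L$, \soa\ for $\cH^Q_b$ and \soa\ for the complements of these sets, each with prior $2^{-b-1}$. Every subset $S$ of $V(H)$ avoids the merged node or has a complement that does. So if $1\le\cut(S)\le200L$ and $S$ separates the recorded labels, Lemma~\ref{l:com} bounds the mistakes by $1+35\cut(S)\le36\cut(S)$. All overheads are therefore zero.

Place this version of \spl\ alone in a committee. By Lemmas~\ref{l:split} and~\ref{l:com}, the result is a deterministic learner that makes $O(\cut(Z))$ mistakes on sequences in $V\setminus Q$ consistent with any nonempty $Z$ avoiding $Q$. There is no longer a restriction on $\cut(Z)$. Lemma~\ref{l:perc}, applied to the family of all sets avoiding $Q$, gives $\kappa_\infty(\beta)\le d$ for some $\beta=O(1)=O((d+L)/\Phi)$.
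\end{proof}

We use this value of $c$ in Theorem~\ref{th:char} and in the algorithm.

\begin{lemma}\label{l:expert}
Condition on the graph $G'$ of a splitting expert, and let $\cut'$ denote cutsize in $G'$. With high probability the following holds for every $Q\subseteq V$, even if the examples are chosen adaptively. Let $\theta(v)$ be the probability that a thinning of $G'$ does not join $v$ to $Q$. On examples $v_1,\dots,v_T$ labeled by $y$, the expert makes at most
\[
T/16+O(\rho\cut'(y))+8|Q|+8\sum_{t=1}^T\theta(v_t)
\]
mistakes.
\end{lemma}
\begin{proof}
Consider a newly created region $U$. There are $e^{O(L^2)}$ pairs $S,A\subseteq U$ with $\cut'(S)\le200\lambda$ and $|A|\le\Lambda$. Let $f(A)$ be the expected number of clusters meeting $A$ in a thinning of $H_U$. The set $S$ is closed with probability $2^{-\cut'(S)}$. Conditioning on this event deletes at most $\cut'(S)$ edges, so it raises the expected number of clusters meeting $A$ by at most $\cut'(S)$.

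By the Chernoff and Hoeffding bounds, two facts hold with high probability for all pairs $(S,A)$ at once. The set $S$ is closed in at least a fraction $2^{-\cut'(S)-1}$ of the $N_0$ samples. In those samples, on average at most $f(A)+\cut'(S)+1$ clusters meet $A$. There are $O(n)$ regions and each uses fresh randomness. So we may assume that these facts hold in every region, and that all constructions of Lemmas~\ref{l:dec} and~\ref{l:coarse} succeed.

Let $A_U$ be the set of nodes recorded in $U$, and let $S$ be as in the definition of overhead. An expert for which $S$ is closed errs at most once in each cluster meeting $A_U$. By Lemma~\ref{l:com}, the local predictor makes at most $1+7(f(A_U)+2\cut'(S)+2)$ mistakes.

For the given sequence, let $\theta_t$ be the probability that an independent thinning of $G'$ joins $v_t$ to none of $v_1,\dots,v_{t-1}$. A region contains no earlier example when it is created, and it records all its examples until it is split. A cluster of $H_U$ without the outer node is a cluster of $G'$ inside $U$. So if it meets $A_U$, its first recorded node is joined to no earlier example. This shows that $f(A_U)\le1+\sum_{v_t\in A_U}\theta_t$. As $\cut'(S)\ge1$, we can take $\nu_U=7\sum_{v_t\in A_U}\theta_t$.

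Now sum Lemma~\ref{l:split} over the components of $G'$ that receive examples. The first example in each has $\theta_t=1$, so the additive ones and the overheads total at most $8\sum_t\theta_t$. Finally, $\sum_t\theta_t$ is the expected number of clusters meeting $\{v_1,\dots,v_T\}$, which is at most $|Q|+\sum_t\theta(v_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The running time was bounded in Section~\ref{s:impl}. Fix one of the at most $n$ possible values $d$ of $\Opt(G,\cut(y))$, and let $\Phi$ be the largest cutsize with $\Opt(G,\Phi)=d$. It suffices to show that, with high probability, \alg\ makes $T=O(\rho^2d)$ mistakes whenever $y\in\cH_\Phi$. Recall that $|\cH_\Phi|\le(n+1)^d$.

\emph{Choice of intensity.} Let $g_1\le\dots\le g_{n-1}$ be the weights of the Gomory--Hu tree of $G$. Let $k$ be largest such that $g_1+\dots+g_k\le\Phi$. Removing these $k$ edges leaves $k+1$ parts, and every union of parts is in $\cH_\Phi$. So $d\ge k+1$.

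If $k=n-1$ or $g_{k+1}>\Phi$, then nodes in the same part have connectivity above $\Phi$ when no edge is open. The connectivity expert of $\emptyset$ errs at most once in each part, and Lemma~\ref{l:com} gives $T=O(d)$.

Otherwise $g_{k+1}\le\Phi<dg_{k+1}$. Let $\gamma_i$ be the rounded value of $g_{k+1}$, so that $i\le d$. Put $d'=d$ if $d\le\lambda$, and $d'=d+L$ if $d>\lambda$. The intensity $\beta^*=7cd'/\Phi$ satisfies $1\le\beta^*\gamma_i\le14cd'$. Hence \alg\ uses some $\beta=\beta_{ij}\in[\beta^*,2\beta^*]$ with $\log(1/\pi_{ij})=O(\log2d')$.

\emph{Case $d\le\lambda$.} By Theorem~\ref{th:char} there is a set $Q$ with $|Q|\le d$ from which each node is $\Phi$-exposed with probability at most $2^{-7}$ at intensity $\beta$. Fix $y\in\cH_\Phi$. In each of the $N_1$ samples, $y$ is closed with probability $q=e^{-\beta\cut(y)}\ge e^{-14cd}$.

For the analysis only, complete each sample in which $y$ is closed by redrawing the edges of $\partial y$. The result is an unconditioned percolation, and it defines sets $Y$ and $B$ as in Lemma~\ref{l:conn}. Call the sample \emph{good} if also $|Y|\le4\beta\Phi$. By Markov's inequality, a sample is good with probability at least $q/2$.

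By the Chernoff bound, at least $qN_1/4$ samples are good, and each node lies in $B$ for at most $qN_1/64$ samples. Since $qN_1\ge CL^2$, this holds with high probability for all $y\in\cH_\Phi$ at once. By Lemma~\ref{l:conn}, on any $T$ examples the good experts then make on average at most $2(d+4\beta\Phi+T/16)$ mistakes. Their prior weight is at least $\pi_{ij}q/4$. Lemma~\ref{l:com} gives $T=O(d)$.

\emph{Case $d>\lambda$.} Now $L\le\rho d$, so $\beta\Phi=O(\rho d)$. By Lemma~\ref{l:inf} there is a set $Q$ with $|Q|\le d$ that each node fails to reach with probability at most $2^{-7}$ at intensity $\beta$. Since $\E2^{-w'_e}=e^{-\beta w_e}$, drawing $G'$ and thinning it gives exactly this percolation. So $\E\theta(v)\le2^{-7}$. With high probability, for every $v$, the average of $\theta(v)$ over the $N_2$ splitting experts is at most $1/64$.

For fixed $y\in\cH_\Phi$, the sum of $\cut'(y)$ over these experts is Poisson with mean at most $2\beta\Phi N_2$. It exceeds $(4\beta\Phi+d)N_2$ with probability at most $e^{-dN_2}$. So with high probability the average of $\cut'(y)$ is $O(\rho d)$ for all $y\in\cH_\Phi$ at once.

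By Lemma~\ref{l:expert}, these experts make on average at most $T/16+T/8+O(\rho^2d)$ mistakes on the $T$ forwarded examples. Their prior weight is $\pi_{ij}$, and Lemma~\ref{l:com} gives $T=O(\rho^2d)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AKL} A. Abboud, R. Kyng, J. Li, D. Panigrahi, M. Probst Gutenberg, T. Saranurak, W. Yuan and W. Yuan. Deterministic almost-linear-time Gomory--Hu trees. arXiv:2507.20354, 2025.

\bibitem{ALLLS} A. Anand, E. Lee, J. Li, Y. Long and T. Saranurak. Unbreakable decomposition in close-to-linear time. arXiv:2408.09368, 2024.

\bibitem{BPS} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

\bibitem{CGV} N. Cesa-Bianchi, C. Gentile and F. Vitale. Fast and optimal prediction on a labeled tree. COLT, 2009.

\bibitem{CGVZ} N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. Random spanning trees and the prediction of weighted graphs. \emph{JMLR} 14:1251--1284, 2013.

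\bibitem{Chu} J. Chuzhoy. On vertex sparsifiers with Steiner nodes. STOC, 2012.

\bibitem{EST} P. Easo, F. Severo and V. Tassion. Counting minimal cutsets and $p_c<1$. arXiv:2412.04539, 2024.

\bibitem{FK} J. Fakcharoenphol and B. Kijsirikul. Low congestion online routing and an improved mistake bound for online prediction of graph labeling. arXiv:0809.2075, 2008.

\bibitem{GW} M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. \emph{SIAM J. Comput.} 24, 1995.

\bibitem{GH} R. Gomory and T. C. Hu. Multi-terminal network flows. \emph{J. SIAM} 9, 1961.

\bibitem{HST} I. Hartarsky, F. Severo and A. Teixeira. Weighted isoperimetry implies percolation. arXiv:2609.07768, 2026.

\bibitem{H} M. Herbster. Exploiting cluster-structure to predict the labeling of a graph. ALT, 2008.

\bibitem{HL} M. Herbster and G. Lever. Predicting the labelling of a graph via minimum $p$-seminorm interpolation. COLT, 2009.

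\bibitem{HLP} M. Herbster, G. Lever and M. Pontil. Online prediction on large diameter graphs. NIPS, 2008.

\bibitem{HPG} M. Herbster, S. Pasteris and S. Ghosh. Online prediction at the limit of zero temperature. NIPS, 2015.

\bibitem{HPW} M. Herbster, M. Pontil and L. Wainer. Online learning over graphs. ICML, 2005.

\bibitem{Kor} T. Korhonen. Linear-time algorithms for $k$-edge-connected components, $k$-lean tree decompositions, and more. arXiv:2411.02658, 2024.

\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.

\bibitem{LW} N. Littlestone and M. Warmuth. The weighted majority algorithm. \emph{Information and Computation} 108, 1994.

\bibitem{Meh} K. Mehlhorn. A faster approximation algorithm for the Steiner problem in graphs. \emph{Information Processing Letters} 27, 1988.

\bibitem{PST} S. Plotkin, D. Shmoys and \'E. Tardos. Fast approximation algorithms for fractional packing and covering problems. \emph{Math. Oper. Res.} 20, 1995.

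\bibitem{VCGZ} F. Vitale, N. Cesa-Bianchi, C. Gentile and G. Zappella. See the tree through the lines: the Shazoo algorithm. NIPS, 2011. Full version: arXiv:1301.5160.

\end{thebibliography}

\end{document}
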